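\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\PFS}{\mathrm{PFS}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Optimal Error Exponents for Selecting the Best Optimizing System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the problem of \emph{selecting the best optimizing system} (SBOS), $K$ systems are compared by the optimal values of their own stochastic concave programs, using $T$ noisy evaluations of values and gradients. Si, Tang and Zheng proved that the probability of false selection decays at an exponential rate inversely proportional to $(\sigma+\sigma_GD)^2$. Here $\sigma$ is the value noise, $\sigma_G$ the gradient noise and $D$ the diameter of the decision sets. Under their assumptions, we replace this factor by $\sigma^2$, lower the required budget by a factor of order up to $K$, and prove matching lower bounds. We also show that SBOS has exactly the same attainable error exponents, constants included, as Gaussian ranking and selection with no inner optimization. Finally, suppose that only the mean performance is concave and that the stochastic gradients have size $\Gamma$. For small gaps, we show that the minimax exponent is then governed by $\sigma^2+\sigma^{2/3}(\Gamma D)^{4/3}$.
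\end{abstract}

\section{Introduction}

Ranking and selection (R\&S) asks how to spend a simulation budget in order to find the best of several systems. Often a system has to be tuned before it can be judged fairly. Si, Tang and Zheng \cite{STZ} introduced the SBOS problem for this situation, with examples of the following kinds.
\begin{itemize}
\item \emph{Treatments.} Drugs are compared at their best doses.
\item \emph{Service systems.} Staffing plans are compared at their best prices.
\item \emph{Retail.} Products are compared at their best inventory levels.
\end{itemize}
One budget must then pay both for the optimization inside each system and for the comparison across systems.

Let $\Delta_i$ be the gap between the best and the $i$-th best optimal value, and put $H_2=\max_{i\ge2}i/\Delta_i^2$ and $m=\lfloor\log_2K\rfloor$. Let $M$ bound the mean gradients. The main theorem of \cite{STZ} bounds the probability of false selection (PFS) by\footnote{We state \cite[Theorem 1]{STZ} with common parameters for all systems. Its domain parameter plays the role of a length, and we read it as the diameter.}
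\begin{equation}\label{eq:old}
24m\exp\Big(-\frac{T}{192\,m\,(3\sigma_GD+\sigma/\sqrt6)^2H_2}\Big)+e^{-\Theta(T^{3/2})}
\quad\text{if } T\ge\frac{144\,mK(M^2+\sigma_G^2)D^2}{\Delta_2^2}.
\end{equation}
The accompanying lower bound uses systems that need no optimization. It therefore explains neither the term $\sigma_GD$, which can grow with the dimension, nor the threshold on $T$. This paper determines what the inner optimization costs.

\subsection{Main Contributions}

First, we strengthen \eqref{eq:old} under the same assumptions (Theorem~\ref{thm:main}). The leading exponent becomes $T/(32m\sigma^2H_2)$, and the gradient noise contributes only a term $e^{-\Theta(T^2)}$. In the threshold, $K/\Delta_2^2$ is replaced by $H_2$. The algorithm needs no knowledge of $M$, $\sigma$, $\sigma_G$ or the gaps. Under the conditions of Corollary~\ref{cor:budget}, lower bounds then show that the minimax budget for error $\delta$ over instances with $H_2\le h$ has order
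\[
h\log K\,\big(M^2D^2+\sigma^2\log(1/\delta)\big).
\]
Thus the cost of optimizing is additive and does not grow with the confidence level.

Second, we remove all loss in the constant of the exponent (Theorem~\ref{thm:transfer}). Any Gaussian R\&S procedure with budget $N$ can be turned into an SBOS procedure with budget $N+O(N^{2/3})$, whose PFS is larger by a factor of at most $e^{O(N^{2/3})}$. The two problems therefore have the same attainable exponents.

Third, we show that these conclusions depend on the concavity of sample paths, and we find what replaces them when only the mean is concave (Theorem~\ref{thm:mean}). For small gaps, the effective variance is $\sigma^2+\sigma^{2/3}(\Gamma D)^{4/3}$, with upper and lower bounds that agree up to universal constants.

\subsection{Connections to Related Literature}

The closest work is \cite{STZ}, and we know of no later improvement of \eqref{eq:old}. Wang, Kim and Zhou \cite{WKZ} study a fixed-confidence version with strongly convex inner problems. Dorn et al.\ \cite{DKLS} bound the cost of identifying the best function with deterministic oracles. Balagopalan et al.\ \cite{FC2FB} convert fixed-confidence procedures into fixed-budget ones. Their conversion inherits the complexity of the given procedure and loses a logarithmic factor.

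For classical R\&S, we use the sequential halving scheme and counting argument of Karnin, Koren and Somekh \cite{KKS}, as does \cite{STZ}. Our lower bounds raise one system at a time, as in Carpentier and Locatelli \cite{CL}. The attainable exponents of the classical problem are studied in \cite{KCG,KTH,Gol}. Theorem~\ref{thm:transfer} carries over to SBOS whatever is attainable in the Gaussian case.

For a single stochastic program, confidence bounds on the optimal value appear in \cite{LNS,GJN}. In Guigues, Juditsky and Nemirovski \cite{GJN}, one side of the interval involves only the value noise, while the other involves the gradient noise at leading order. Our Proposition~\ref{prop:est} avoids this by combining two known tools: the regret bound for adaptive gradient steps \cite{Zin,SM} and the online-to-batch comparison \cite{CCG}. The optimization lower bound uses the classical function of Nemirovski and Yudin \cite{NY}, with a sign-revealing argument in the spirit of \cite{BGP}.

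Section~\ref{sec:mean} draws on exponential weights for convex bandits \cite{BEL}, Gaussian integration by parts for convex bandits \cite{LG,BJLR}, the Gaussian tilts of stochastic localization \cite{Eld}, and Catoni's quadratic multipliers \cite{Cat}. The new ingredient there is a rule that splits each direction into a part measured by values and a part measured by gradients.

\medskip\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Pi_{\cX}$ for Euclidean projection. A variable $U$ is $s$-sub-Gaussian if $\E e^{\lambda U}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. The letters $c,C$ denote positive universal constants, which may change from line to line.

\section{Setting}

There are $K\ge2$ systems. System $i$ has a known compact convex decision set $\cX_i\subset\mathbb R^{d_i}$ of diameter at most $D$. A query $(i,x)$ with $x\in\cX_i$ returns a value $F_i(x,\xi)$ and a vector $G_i(x,\xi)$, where $\xi$ is a fresh independent draw from a fixed law. Put
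\[
f_i(x)=\E F_i(x,\xi),\qquad g_i(x)=\E G_i(x,\xi),\qquad v_i=\max_{x\in\cX_i}f_i(x).
\]
An algorithm, possibly randomized, makes at most $T$ adaptive queries and then selects a system. The best system is assumed to be unique. Gaps refer to the ordering $v_1>v_2\ge\dots\ge v_K$, which the algorithm does not know, so that $\Delta_i=v_1-v_i$.

\subsection{Concave Sample Paths}

Our main model is that of \cite[Assumption 1]{STZ}.

\begin{assumption}\label{as:path}
For every $i$ and all $x,y\in\cX_i$:
\begin{enumerate}
\item[(a)] $F_i(y,\xi)\le F_i(x,\xi)+\ip{G_i(x,\xi)}{y-x}$ for every $\xi$;
\item[(b)] $F_i(x,\xi)-f_i(x)$ is $\sigma_i$-sub-Gaussian, where $0<\sigma_i\le\sigma$;
\item[(c)] $|g_i(x)|\le M$ and $\E\exp(|G_i(x,\xi)-g_i(x)|^2/\sigma_G^2)\le e$.
\end{enumerate}
\end{assumption}
Part (a) says that $F_i(\cdot,\xi)$ is concave with supergradient $G_i$. We write $L=M+\sigma_G$.

\subsection{Concave Means}

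A simulation may have a concave mean without having concave sample paths. The next assumption covers this case. It follows from Assumption~\ref{as:path} with $\Gamma=2L$.

\begin{assumption}\label{as:mean}
For every $i$ and all $x,y\in\cX_i$, we have $f_i(y)\le f_i(x)+\ip{g_i(x)}{y-x}$, the variable $F_i(x,\xi)-f_i(x)$ is $\sigma$-sub-Gaussian, and $\E|G_i(x,\xi)|^3\le\Gamma^3$.
\end{assumption}

\section{Algorithms and Analysis for Concave Sample Paths}\label{sec:path}

\subsection{Algorithms}

Both algorithms use the following inner routine, denoted $\mathrm{Ascent}(i,n)$. Start from a fixed $x_1\in\cX_i$. For $t=1,\dots,n$, query $(i,x_t)$, receive $(F_t,G_t)$, and set
\[
S_t=\sum_{s\le t}|G_s|^2,\qquad \gamma_t=\frac{D}{\sqrt{2S_t}},\qquad x_{t+1}=\Pi_{\cX_i}(x_t+\gamma_tG_t),
\]
with $x_{t+1}=x_t$ if $S_t=0$. Return $\hat v_i=n^{-1}\sum_tF_t$.

The first algorithm is the elimination scheme of \cite{STZ} with this routine inside.

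\begin{algo}[Halving with adaptive steps]\label{alg:halve}
Let $\cA_1=\{1,\dots,K\}$. For $\ell=1,\dots,m$:
\begin{enumerate}
\item For each $i\in\cA_\ell$, compute $\hat v_i=\mathrm{Ascent}(i,\lfloor T/(m|\cA_\ell|)\rfloor)$ from fresh queries.
\item Let $\cA_{\ell+1}$ consist of $\lfloor|\cA_\ell|/2\rfloor$ systems with the largest estimates.
\end{enumerate}
Select the only member of $\cA_{m+1}$.
\end{algo}

The second algorithm runs an arbitrary R\&S procedure on synthetic observations.

\begin{algo}[Gaussian emulation]\label{alg:emul}
The inputs are $\sigma_1,\dots,\sigma_K$, a number $\eta\in(0,1/4]$, and an R\&S procedure $\pi$ that takes at most $N$ observations. Put $b=\lceil\eta N/K\rceil$ and $n=\lceil(1+3\eta)b\rceil$. Run $\pi$, serving its requests from one initially empty queue per system. When $\pi$ asks for system $i$ and that queue is empty, refill it as follows.
\begin{enumerate}
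\item Compute $\hat v_i=\mathrm{Ascent}(i,n)$ from fresh queries.
\item Add independent $\cN\big(0,\frac{\eta\sigma_i^2}{(1+2\eta)b}\big)$ noise to $\hat v_i$, and call the result $z$.
\item Draw independent $Z_1,\dots,Z_b\sim\cN(0,\sigma_i^2)$, with average $\bar Z$. Enqueue $z+Z_j-\bar Z$ for $j=1,\dots,b$.
\end{enumerate}
Select the system that $\pi$ selects.
\end{algo}

\subsection{Performance Guarantees}

All proofs are in the appendix. The term $\sigma_GD$ in \eqref{eq:old} comes from the martingale $\sum_t\ip{G_t-g_i(x_t)}{x^*-x_t}$, where $x^*$ maximizes $f_i$. We avoid this martingale by comparing each observed value with the unobserved value $F_i(x^*,\xi_t)$ on the same sample path.

\begin{proposition}\label{prop:est}
Under Assumption~\ref{as:path}, the output of $\mathrm{Ascent}(i,n)$ satisfies $U-B\le\hat v_i-v_i\le U'$, where $U$ and $U'$ are $(\sigma_i/\sqrt n)$-sub-Gaussian and
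\begin{equation}\label{eq:B}
\P\Big(B\ge\frac{\sqrt2LD}{\sqrt n}+u\Big)\le\exp\Big(-\frac{n^2u^2}{2\sigma_G^2D^2}\Big),\qquad u\ge0.
\end{equation}
Moreover, for all $0<\beta<n$ and all real $\lambda$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda(\hat v_i-v_i)}\le\exp\Big\{\beta+\frac{\lambda^2}2\Big(\frac{\sigma_i^2}{n-\beta}+\frac{L^2D^2}{\beta n}\Big)\Big\}.
\end{equation}
\end{proposition}

The factor $n^2$ in \eqref{eq:B} makes the optimization error negligible on the exponential scale.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:path}, if $T\ge m\max\{8K,\,576L^2D^2H_2\}$, then Algorithm~\ref{alg:halve} has
\[
\PFS\le3m\exp\Big(-\frac{T}{32\,m\,\sigma^2H_2}\Big)+3m\exp\Big(-\frac{T^2}{648\,m^2K\sigma_G^2D^2H_2}\Big).
\]
\end{theorem}

\noindent\textbf{Remark:} Since $T\ge8mK$, both exponents are at least as large in magnitude as the leading exponent in \eqref{eq:old}. So the new bound is smaller whenever both apply. Also $H_2\le K/\Delta_2^2$, and the ratio can be $K/2$. A budget of order $mK$ is needed by either algorithm to sample every system once. Finally, the proof uses parts (a) and (c) of Assumption~\ref{as:path}, and the diameter bound, only for the best system.

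\medskip
We turn to lower bounds. Fix $K,\sigma,M,\sigma_G,D$. Let $\mathcal I(h)$ be the class of instances, of any dimensions and with any labeling, that satisfy Assumption~\ref{as:path} and $H_2\le h$.

\begin{proposition}\label{prop:lower}
Suppose that an algorithm with budget $T$ has $\PFS\le\delta\le1/4$ throughout $\mathcal I(h)$. Then
\begin{enumerate}
\item[(i)] $T\ge\frac14mh\,\sigma^2\log\frac1{4\delta}$;
\item[(ii)] $T\ge\frac1{256}mh\,M^2D^2$, provided that $hM^2D^2\ge16K$.
\end{enumerate}
\end{proposition}

Part (i) is the standard bound for R\&S. Part (ii) holds even without noise.

\begin{corollary}\label{cor:budget}
Let $\sigma_G\le M$, $h\min\{\sigma^2,M^2D^2\}\ge16K$ and $\delta\le1/(8m)$. Up to universal constant factors, the least budget that permits $\PFS\le\delta$ throughout $\mathcal I(h)$ is
\[
mh\big(M^2D^2+\sigma^2\log(1/\delta)\big).
\]
Algorithm~\ref{alg:halve} attains this order.
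\end{corollary}

The remaining loss is the constant in the exponent. Let $e_\pi(v)$ be the error probability of an R\&S procedure $\pi$ when system $i$ produces independent $\cN(v_i,\sigma_i^2)$ observations.

\begin{theorem}\label{thm:transfer}
Let Assumption~\ref{as:path} hold and put $\kappa=\max\{1,LD/\min_i\sigma_i\}$. If $N\ge K\kappa^2/\eta^3$, then for every $\pi$, Algorithm~\ref{alg:emul} makes at most $(1+8\eta)N$ queries and has
\[
\PFS\le\exp(4K\kappa^2/\eta^2)\,e_\pi(v).
\]
\end{theorem}

Fix the decision sets and the parameters of Assumption~\ref{as:path}. Call a function $\mathcal E(v)$ of the vector of optimal values \emph{attainable} if some sequence of algorithms, indexed by $T$, has $\liminf_T-T^{-1}\log\PFS\ge\mathcal E(v)$ on every instance.

\begin{corollary}\label{cor:equiv}
A function $\mathcal E$ is attainable for SBOS under Assumption~\ref{as:path} if and only if it is attainable for Gaussian R\&S with known variances $\sigma_1^2,\dots,\sigma_K^2$.
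\end{corollary}

\section{Algorithm and Analysis for Concave Means}\label{sec:mean}

Under Assumption~\ref{as:mean}, define
\[
k=\max\{1,(\Gamma D/\sigma)^{2/3}\},\qquad
\sigma_*^2=k^2\sigma^2=\max\{\sigma^2,\sigma^{2/3}(\Gamma D)^{4/3}\},\qquad
\epsilon_0=\frac{\sigma^4}{(\sigma+\Gamma D)^3}.
\]

\subsection{Algorithm}

We keep the halving scheme and replace the inner routine. The idea is to measure about $k$ directions through function values, at variance $k^2\sigma^2$, and the others through gradients, at variance $\Gamma^2D^2/k$. The choice of $k$ balances the two.

Consider one system and drop its index. After a translation and a rescaling, $0\in\cX$ and $D=1$, and $\Gamma$ stands for the original $\Gamma D$. Let $p$ be a positive probability vector on a finite set $\cY\subset\cX$. For $\theta\in\mathbb R^d$ and $y\in\cY$, define the following smooth functions of $\theta$:
\begin{gather*}
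R_y=e^{\ip\theta y-|y|^2/2},\qquad \bar R=\sum_yp_yR_y,\qquad w_y=\frac{p_yR_y}{\bar R},\qquad Z=\sum_yw_yy,\qquad \bar y=y-Z,\\
V=\sum_yw_y\bar y\bar y^\top,\qquad s_y=\frac1{k(1+R_y^2)},\qquad \nu_y=(V+s_yI)^{-1}\bar y,\\
u_y=R_y\nu_y,\qquad A_y=R_y+\ip\theta{u_y}-\operatorname{div}_\theta u_y.
\end{gather*}
None of them depends on the unknown $f$, and $Z(\theta)\in\cX$. In the decomposition $\bar y=V\nu_y+s_y\nu_y$, values will measure the first part and gradients the second.

\begin{algo}[Estimation from values and gradients]\label{alg:mix}
The inputs are $n$ and $\epsilon$. Let $\cY\subset\cX$ be a $(1/n)$-net with $|\cY|\le(3n)^d$, and let $p$ be uniform on $\cY$. Put $\lambda=\epsilon/(32c_1\sigma_*^2)$, where $c_1\ge1$ is the universal constant in \eqref{eq:step}. Repeat $n$ times:
\begin{enumerate}
\item Draw $\theta\sim\cN(0,I)$ and, independently, $\theta'\sim\sum_yp_y\cN(y,I)$.
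\item Query $Z(\theta)$ to obtain $(F,G)$. Query $Z(\theta')$ to obtain a value $F'$.
\item With all coefficients evaluated at $\theta$, set $X_y=A_y(F-F')+R_ys_y\ip G{\nu_y}$.
\item Multiply each $p_y$ by $1+\lambda X_y+\lambda^2X_y^2$, and normalize.
\end{enumerate}
Return the average $\hat v$ of the $n$ values $F'$.
\end{algo}

\subsection{Performance Guarantee}

\begin{proposition}\label{prop:mix}
Under Assumption~\ref{as:mean}, for $0<\epsilon\le\epsilon_0$, Algorithm~\ref{alg:mix} makes $2n$ queries and satisfies
\[
\P(|\hat v-v|\ge\epsilon)\le5(3n)^{d/2}\exp(-cn\epsilon^2/\sigma_*^2).
\]
\end{proposition}

Let $e_T(h,d)$ be the minimax PFS with budget $T$ over instances that satisfy Assumption~\ref{as:mean}, $H_2\le h$ and $\max_id_i\le d$.

\begin{theorem}\label{thm:mean}
If $h\ge K/\epsilon_0^2$, $d\ge k+2$ and $T\ge2mK$, then
\[
\frac14\exp\Big(-\frac{CT}{m\,\sigma_*^2h}\Big)\le e_T(h,d)\le30m(3T)^{d/2}\exp\Big(-\frac{cT}{m\,\sigma_*^2h}\Big).
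\]
The upper bound holds for every $d\ge1$.
\end{theorem}

\noindent\textbf{Remark:} When $\Gamma$ is of order $\sigma_G$, this exponent exceeds the one in \eqref{eq:old}, taken at $H_2=h$, by a factor of order $k$, under a weaker assumption. The lower bound shows that Theorem~\ref{thm:main} cannot hold without concave sample paths. Unlike Theorem~\ref{thm:main}, this result concerns only information and large budgets: its algorithm knows $h,\sigma,\Gamma$ and takes time exponential in $d$.

\section{Applications}

Three examples show the size of the improvements.

\emph{Many decision variables.} On the unit ball of $\mathbb R^d$, let $F_i(x,\xi)=f_i(x)+\xi_0+\ip\zeta x$, where $f_i$ is concave and $1$-Lipschitz and $(\xi_0,\zeta)$ is standard normal. Then $\sigma^2=2$ and $D=2$, while Jensen's inequality forces $\sigma_G^2\ge d$. The rate in \eqref{eq:old} is at most $1/(6912\,d\,mH_2)$. Theorem~\ref{thm:main} gives $1/(64\,mH_2)$ in every dimension.

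\emph{One close competitor.} Let $\Delta_2=K^{-1/2}$ and $\Delta_i=1$ for $i\ge3$, with $L$ and $D$ fixed. The threshold on $T$ falls from order $K^2\log K$ to order $K\log K$.

\emph{Two systems.} Let $\pi$ sample in proportion to $\sigma_i$ and compare sample means. Corollary~\ref{cor:equiv} gives the exponent $\Delta_2^2/(2(\sigma_1+\sigma_2)^2)$. No consistent procedure does better on Gaussian instances, even without inner optimization \cite{KCG}.

\section{Conclusion}

With concave sample paths, the inner optimization adds to the budget but leaves the attainable error exponents unchanged. With concave means alone, it divides the small-gap minimax exponent by a factor of order $\max\{1,(\Gamma D/\sigma)^{4/3}\}$. Two questions remain open. One is whether the threshold in Theorem~\ref{thm:main} must depend on $\sigma_G$ as it does when $\sigma_G\gg M$. The other is whether the exponent in Theorem~\ref{thm:mean} can be attained efficiently and without knowledge of $h$.

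\appendix
\section{Proofs of Statements}

\subsection{Proofs of the results in Section~\ref{sec:path}}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Let $x^*$ maximize $f_i$. Rounds with $S_t=0$ have $G_t=0$. In the other rounds, the projection step gives
\[
\ip{G_t}{x^*-x_t}\le\frac{|x_t-x^*|^2-|x_{t+1}-x^*|^2}{2\gamma_t}+\frac{\gamma_t}2|G_t|^2.
\]
Since $\gamma_t$ is nonincreasing, the first terms sum to at most $D^2/(2\gamma_n)$. Also $\sum_t|G_t|^2/\sqrt{S_t}\le2\sqrt{S_n}$. By Assumption~\ref{as:path}(a), on every sample path,
\[
\sum_t\big(F_i(x^*,\xi_t)-F_t\big)\le\sum_t\ip{G_t}{x^*-x_t}\le D\sqrt{2S_n}.
\]
Together with $f_i(x_t)\le v_i$, this proves $U-B\le\hat v_i-v_i\le U'$ for
\[
U=\frac1n\sum_t\big(F_i(x^*,\xi_t)-v_i\big),\qquad U'=\frac1n\sum_t\big(F_t-f_i(x_t)\big),\qquad B=\frac{D\sqrt{2S_n}}n.
\]
Successive conditioning and Assumption~\ref{as:path}(b) show that $U$ and $U'$ are $(\sigma_i/\sqrt n)$-sub-Gaussian.

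Put $\zeta_t=G_t-g_i(x_t)$ and $Q=\sum_t|\zeta_t|^2$. Then $\E e^{Q/\sigma_G^2}\le e^n$ and $\sqrt{S_n}\le M\sqrt n+\sqrt Q$. The event in \eqref{eq:B} implies $\sqrt Q\ge\sigma_G\sqrt n+nu/(\sqrt2D)$, and hence $Q\ge\sigma_G^2n+n^2u^2/(2D^2)$. Markov's inequality gives \eqref{eq:B}.

For $\lambda\ge0$, \eqref{eq:mgf} follows from $\hat v_i-v_i\le U'$. For $\lambda<0$, note that convexity of the square gives
\[
\frac{|G_t|^2}{L^2}\le\frac ML+\frac{\sigma_G}L\cdot\frac{|\zeta_t|^2}{\sigma_G^2}.
\]
So $\E e^{S_n/L^2}\le e^n$ by Jensen's inequality and successive conditioning. With $\alpha=\beta/n$, we have $|\lambda|B\le\alpha S_n/L^2+\lambda^2L^2D^2/(2\beta n)$. By H\"older's inequality,
\[
\E e^{\lambda U+\alpha S_n/L^2}\le\big(\E e^{\lambda U/(1-\alpha)}\big)^{1-\alpha}e^{\alpha n}\le\exp\Big(\frac{\lambda^2\sigma_i^2}{2(n-\beta)}+\beta\Big).
\]
Since $\lambda(\hat v_i-v_i)\le\lambda U+|\lambda|B$, this proves \eqref{eq:mgf}.
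\end{proof}

The next lemma is the counting argument of \cite{KKS}. It holds for any estimates.

\begin{lemma}\label{lem:halve}
Condition on the history before phase $\ell\le m$. If $1\in\cA_\ell$ and $a=|\cA_\ell|$, then
\[
\P(1\notin\cA_{\ell+1})\le3\max\big\{\P(\hat v_i\ge\hat v_1):\ i\in\cA_\ell,\ \Delta_i^2\ge a/(4H_2)\big\}.
\]
\end{lemma}

\begin{proof}
Let $q=\lfloor a/2\rfloor\ge1$ and $r=\lfloor q/2\rfloor$. Remove from $\cA_\ell$ its $r+1$ members of smallest index. At most $2q-r\le3(q-r)$ systems remain. Each has index $i\ge r+2\ge a/4$, so $\Delta_i^2\ge a/(4H_2)$. If system $1$ is eliminated, at least $q-r$ of them have $\hat v_i\ge\hat v_1$. Apply Markov's inequality to their number.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a phase and a system $i$ as in Lemma~\ref{lem:halve}. Since $T/(ma)\ge8$, the number $n$ of queries per system satisfies
\[
n\ge\frac{8T}{9ma}\ge\frac{8T}{9mK},\qquad n\Delta_i^2\ge\frac{2T}{9mH_2}\ge128L^2D^2.
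\]
Apply Proposition~\ref{prop:est} to systems $i$ and $1$. If $\hat v_i\ge\hat v_1$, then $U_i'-U_1\ge3\Delta_i/4$ or $B_1\ge\Delta_i/4$. The two runs are independent, so the first event has probability at most
\[
\exp\Big(-\frac{9n\Delta_i^2}{64\sigma^2}\Big)\le\exp\Big(-\frac T{32m\sigma^2H_2}\Big).
\]
Since $\sqrt2LD/\sqrt n\le\Delta_i/8$, the bound \eqref{eq:B} with $u=\Delta_i/8$ shows that the second has probability at most
\[
\exp\Big(-\frac{n^2\Delta_i^2}{128\sigma_G^2D^2}\Big)\le\exp\Big(-\frac{T^2}{648m^2K\sigma_G^2D^2H_2}\Big).
\]
Use Lemma~\ref{lem:halve} and sum over the $m$ phases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $i\ge2$ put $\Delta_i=\sqrt{i/h}$, so that
\begin{equation}\label{eq:sum}
\sum_{i=2}^K\Delta_i^{-2}\ge\frac{mh}2.
\end{equation}
The base instance has $v_1=0$ and $v_i=-\Delta_i$. Alternative $i$ changes only system $i$, raising its optimal value to $\Delta_i$. The base instance has $H_2=h$. In alternative $i$, system $1$ has rank $2$ and squared gap $i/h\ge2/h$. Any other system $j\ne i$ has rank at most $j+1$ and squared gap at least $(i+j)/h$. Hence $H_2\le h$ there too. Let $N_i$ count the queries to system $i$, and let $\P_0$ and $\P_i$ be the laws of the run.

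(i) Take $F_j=v_j+\sigma\xi$ with $\xi$ standard normal, and $G_j=0$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} states that $\P_0(E^c)+\P_i(E)\ge\frac12e^{-\mathrm{KL}(\P_0\|\P_i)}$ for every event $E$. Taking $E$ to be the selection of system $1$ gives
\begin{equation}\label{eq:BH}
\mathrm{KL}(\P_0\|\P_i)\ge\log\frac1{4\delta}.
\end{equation}
By the chain rule, the left side equals $2\Delta_i^2\E_0N_i/\sigma^2$. Sum the resulting bounds on $\E_0N_i$ and use \eqref{eq:sum}.

(ii) Let system $1$ be identically zero. For $i\ge2$, let $d_i=\lfloor M^2D^2/(16\Delta_i^2)\rfloor\ge1$, and let $\cX_i$ be the centered ball of radius $D/2$ in $\mathbb R^{d_i}$. Before the run, draw independent uniform signs $s_{ij}$; the probabilities below average over them. Put
\[
\phi_i(x)=M\min_js_{ij}x_j,\qquad F_i(x)=-\Delta_i+\min\{\phi_i(x),\tau_i\},
\]
where $\tau_i=2\Delta_i$ in alternative $i$ and $\tau_i=0$ otherwise. Since $\max\phi_i=MD/(2\sqrt{d_i})\ge2\Delta_i$, the optimal values are as required. Order the coordinates by decreasing $|x_j|$, breaking ties by index. If $\phi_i(x)\le\tau_i$, the oracle returns the supergradient $Ms_{ij}e_j$ for the first minimizing $j$ in this order. Otherwise it returns $0$. Assumption~\ref{as:path} holds for every choice of signs.

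In the base instance, a query can be answered by scanning the coordinates in this order until some $s_{ij}x_j\le0$. If such a $j$ is found, it is the first minimizer. If none is found, then $\phi_i(x)>0$ and the answer is $(-\Delta_i,0)$. Signs not yet inspected remain independent and uniform, so each newly inspected sign stops the scan with conditional probability at least $1/2$. The expected number of distinct signs of system $i$ ever inspected is therefore at most $2\E_0N_i$.

Let $E_i$ be the event that some query to system $i$ has $\phi_i(x)>0$. On $E_i$ all $d_i$ signs are inspected, so $\P_0(E_i)\le2\E_0N_i/d_i$. Couple the base run and the run under alternative $i$ through the same signs and the same random seed. They coincide outside $E_i$, so $\P_0(E_i)\ge1-2\delta\ge1/2$. Hence $\E_0N_i\ge d_i/4\ge M^2D^2/(128\Delta_i^2)$. Now use \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
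The lower bound follows from Proposition~\ref{prop:lower}, because $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$ for $\delta\le1/8$. Conversely, let $T\ge Cmh(M^2D^2+\sigma^2\log(1/\delta))$ with $C$ large. The condition of Theorem~\ref{thm:main} holds, since $L\le2M$ and $h\sigma^2\ge K$. Moreover,
\[
T^2\ge4C^2m^2h^2M^2D^2\sigma^2\log(1/\delta)\ge4C^2m^2hK\sigma_G^2D^2\log(1/\delta).
\]
Both exponentials in Theorem~\ref{thm:main} are then at most $\delta^2$, and $\PFS\le6m\delta^2\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
\emph{Budget.} We have $\kappa^2/\eta^2\le b\le2\eta N/K$ and $n\le(1+4\eta)b$. The number $J$ of refills is always at most $N/b+K\le2K/\eta$. So the number of queries is at most $(1+4\eta)(N+Kb)\le(1+4\eta)(1+2\eta)N\le(1+8\eta)N$.

\emph{One refill.} Take $\beta=\kappa^2/\eta\le\eta b$. Then $n-\beta\ge(1+2\eta)b$ and $L^2D^2/\beta\le\eta\sigma_i^2$. Put $Y=\hat v_i-v_i$. By \eqref{eq:mgf}, for all real $\lambda$,
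\[
\E e^{\lambda Y}\le e^{\beta+\lambda^2\omega/2},\qquad\text{where }\omega=\frac{(1+\eta)\sigma_i^2}{(1+2\eta)b}.
\]
The variance $s^2$ of the added noise satisfies $s^2+\omega=\sigma_i^2/b$. Since $-u^2/(2s^2)\le-\lambda u+\lambda^2s^2/2$ for all $u$, the density of $z$ at $v_i+t$ is
\[
\frac1{\sqrt{2\pi s^2}}\,\E e^{-(t-Y)^2/(2s^2)}\le\frac1{\sqrt{2\pi s^2}}\exp\Big(\beta-\lambda t+\frac{\lambda^2\sigma_i^2}{2b}\Big).
\]
Choose $\lambda=bt/\sigma_i^2$. The density of $z$ is then everywhere at most the $\cN(v_i,\sigma_i^2/b)$ density times $e^\beta\sqrt{(1+2\eta)/\eta}$. This factor is at most $e^{\beta+1/\eta}\le e^{2\beta}$.

\emph{The whole run.} Condition on the random seed of $\pi$ and on all the variables $Z_j$ used in step 3, drawn in advance. The run is then a deterministic function of the successive refill values $z_1,z_2,\dots$. The probability of an incorrect selection after exactly $j$ refills is the integral, over a subset of $\mathbb R^j$, of a product of $j$ conditional densities. Each refill uses fresh queries, so each factor obeys the bound above.

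Summing over $j\le2K/\eta$, we see that the PFS is at most $e^{4\beta K/\eta}$ times the PFS of an ideal run, in which each refill of system $i$ has $z\sim\cN(v_i,\sigma_i^2/b)$. The mean of a Gaussian sample is independent of its residuals. So in the ideal run, once the conditioning is removed, the enqueued observations are independent $\cN(v_i,\sigma_i^2)$ variables. Its PFS is $e_\pi(v)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
The instances $F_i=v_i+\sigma_i\xi$, $G_i=0$, with $\xi$ standard normal, embed Gaussian R\&S in SBOS. This proves one direction. For the other, apply Theorem~\ref{thm:transfer} with $\eta=(K\kappa^2/N)^{1/3}$, where $N$ is the largest integer with $(1+8\eta)N\le T$. Then $N/T\to1$ and $4K\kappa^2/\eta^2=O(T^{2/3})$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:mean}}

We use two standard facts about $\theta\sim\cN(0,I_d)$ \cite[Section 1.3 and Proposition 1.5.4]{Nua}. Let $u:\mathbb R^d\to\mathbb R^d$ be smooth with $\E|u|^8+\E\|\nabla u\|_F^8<\infty$, and put $S=\ip\theta u-\operatorname{div}u$. Then, for every Lipschitz $\varphi$,
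\begin{equation}\label{eq:stein}
\E[\varphi S]=\E\ip{\nabla\varphi}u,\qquad \E S^8\le C\big(\E|u|^8+\E\|\nabla u\|_F^8\big).
\end{equation}
These are Gaussian integration by parts and Meyer's inequality. The constant does not depend on $d$.

Until the proof of Theorem~\ref{thm:mean} we keep the normalization $0\in\cX$, $D=1$. Thus $|y|\le1$, $|\bar y|\le1$, $f$ is $\Gamma$-Lipschitz, $0\le v-f\le\Gamma$, and $\Gamma^2/k\le\sigma_*^2$.

\begin{lemma}\label{lem:round}
Fix $p$, consider one round of Algorithm~\ref{alg:mix}, and put $\mu=\E F'$ and $r=v-\mu\in[0,\Gamma]$. Then
\begin{enumerate}
\item[(i)] $\E X_y\ge f(y)-\mu$ for all $y$, and $\sum_yp_y\E X_y=0$;
\item[(ii)] $\sum_yp_y\E X_y^2\le C(\sigma_*^2+k^2\Gamma^{3/2}\sqrt r)$;
\item[(iii)] $\E|X_y|^3\le Ck^3(\sigma+\Gamma)^3$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: moments of $A_y$.} Differentiation gives $\nabla w_z=w_z\bar z$ for $z\in\cY$. Hence $\nabla Z=V$ and $\partial_jV=\sum_zw_z\bar z\bar z^\top\bar z_j$. Fix $y$, drop it from the notation, and put $W=(V+sI)^{-1}$. Then $\|W\|\le1/s$, $\|WVW\|\le1/(4s)$, $|\nu|\le1/s$, and
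\[
\partial_j\nu=-WVe_j-(\partial_js)W\nu-W(\partial_jV)\nu.
\]
We bound the Frobenius norms of the three matrices with these columns. The first is at most $\operatorname{tr}(V)/s\le1/s$. The second is at most $2/s$, because $|\nabla s|\le2s$. For the third, write $W(\partial_jV)\nu=\sum_zw_z(W\bar z)\ip{\bar z}\nu\bar z_j$. Testing against unit vectors and using Cauchy--Schwarz gives
\[
\sum_j|W(\partial_jV)\nu|^2\le\|WVW\|\sum_zw_z\ip{\bar z}\nu^2|\bar z|^2\le\|WVW\|\,\nu^\top V\nu\le\frac1{16s^2}.
\]
So $\|\nabla\nu\|_F\le4/s$. Since $\nabla R=Ry$, both $|u|$ and $\|\nabla u\|_F$ are at most $5R/s=5kR(1+R^2)$. For every real $q$ we have $\E R^q=e^{q(q-1)|y|^2/2}$. Now \eqref{eq:stein} and Jensen's inequality give
\begin{equation}\label{eq:A}
\E A_y=1,\qquad \E A_y^8\le Ck^8,\qquad \E\bar R^{-2}\le e^3.
\end{equation}
Part (iii) follows, because $\E[|F-F'|^3\mid\theta]\le C(\sigma+\Gamma)^3$ and $|s_y\nu_y|\le1$.

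\emph{Step 2: means.} Put $\varphi(\theta)=f(Z(\theta))$ and write $g$ for $g(Z(\theta))$. The function $\varphi$ is Lipschitz, since $\|V\|\le1$. For all $\tilde\theta$ we have $\varphi(\tilde\theta)-\varphi(\theta)\le\ip g{Z(\tilde\theta)-Z(\theta)}$, with equality at $\tilde\theta=\theta$. So $\nabla\varphi=Vg$ wherever $\varphi$ is differentiable, which is almost everywhere. Using \eqref{eq:stein} and the independence of $F'$ from $\theta$, we obtain
\[
\E X_y=\E\big[R_y\big(\varphi+\ip g{V\nu_y}+s_y\ip g{\nu_y}\big)\big]-\mu
=\E\big[R_y\big(f(Z)+\ip g{y-Z}\big)\big]-\mu.
\]
By concavity and $\E R_y=1$, this is at least $f(y)-\mu$. The law of $\theta'$ has density $\bar R$ with respect to that of $\theta$, so $\mu=\E[\bar R\varphi]$. Since $\sum_yp_yR_y(y-Z)=0$, part (i) follows.

\emph{Step 3: second moment of the value term.} Let $\psi=v-\varphi\in[0,\Gamma]$, so that $r=\E\psi(\theta')=\E[\bar R\psi(\theta)]$. By \eqref{eq:A} and Cauchy--Schwarz,
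\begin{align*}
\E[A_y^2\psi(\theta)^2]&\le\Gamma^{3/2}\big(\E[A_y^4/\bar R]\big)^{1/2}\big(\E[\bar R\psi(\theta)]\big)^{1/2}\le Ck^2\Gamma^{3/2}\sqrt r,\\
\E[A_y^2\psi(\theta')^2]&\le Ck^2\Gamma r\le Ck^2\Gamma^{3/2}\sqrt r.
\end{align*}
Also $\E[(F-F')^2\mid\theta,\theta']\le2\sigma^2+\psi(\theta)^2+\psi(\theta')^2$. Therefore
\[
\E[A_y^2(F-F')^2]\le C(\sigma_*^2+k^2\Gamma^{3/2}\sqrt r).
\]

\emph{Step 4: second moment of the gradient term.} Fix $\theta$ and $G$, and put $\chi_y(s)=\ip G{s(V+sI)^{-1}\bar y}$ for $s>0$. Since $w_y>0$, the vector $\bar y$ lies in the range of $V$, and so $\chi_y(0+)=0$. We have $\chi_y'(s)=\ip G{V(V+sI)^{-2}\bar y}$, whence
\[
\sum_yw_y\chi_y'(s)^2=G^\top V^3(V+sI)^{-4}G\le|G|^2/s.
\]
Because $R_y\le(ks_y)^{-1/2}$ and $s_y\le1/k$,
\[
\sqrt{R_y}\,|\chi_y(s_y)|\le k^{-1/4}\int_0^{1/k}s^{-1/4}|\chi_y'(s)|\,ds.
\]
Minkowski's integral inequality in $L^2(w)$ gives
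\[
\Big(\sum_yw_yR_y\chi_y(s_y)^2\Big)^{1/2}\le k^{-1/4}|G|\int_0^{1/k}s^{-3/4}\,ds=\frac{4|G|}{\sqrt k}.
\]
Thus $\sum_yp_y(R_ys_y\ip G{\nu_y})^2\le16\bar R|G|^2/k$. The expectation of the right side is at most $16\Gamma^2/k\le16\sigma_*^2$. With Step 3, this proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mix}]
The condition $\epsilon\le\epsilon_0$ gives
\begin{equation}\label{eq:small}
\lambda k^4(\sigma+\Gamma)^3\le\sigma_*^2,\qquad \lambda\Gamma\le1,\qquad \epsilon\Gamma\le\sigma^2.
\end{equation}
Fix $y^\circ\in\cY$ with $f(y^\circ)\ge v-\Gamma/n$. In round $t$, let $\E_t$ denote expectation given the past, and let $r_t=v-\E_tF_t'$. Let $Q_t$ be the multiplier of $y^\circ$ and $P_t$ the $p$-average of all the multipliers. All multipliers are positive. The weight of $y^\circ$ starts at $1/|\cY|$, is multiplied by $Q_t/P_t$ in round $t$, and never exceeds $1$. Hence
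\begin{equation}\label{eq:pot}
\prod_{t\le n}P_t/Q_t\ge1/|\cY|.
\end{equation}
For real $x$ we have $(1+x+x^2)^{-1}=1-x+x^3/(1+x+x^2)\le1-x+|x|^3$. So Lemma~\ref{lem:round} gives
\[
\E_tP_t\le1+C\lambda^2(\sigma_*^2+k^2\Gamma^{3/2}\sqrt{r_t}),\qquad
\E_tQ_t^{-1}\le1-\lambda(r_t-\Gamma/n)+C\lambda^3k^3(\sigma+\Gamma)^3.
\]
Moreover, $C\lambda^2k^2\Gamma^{3/2}\sqrt{r_t}\le\lambda r_t/2+C^2\lambda^3k^4\Gamma^3/2$. By Cauchy--Schwarz there is thus a universal $c_1\ge1$ such that, for every $\lambda>0$ satisfying the first inequality of \eqref{eq:small},
\begin{equation}\label{eq:step}
\E_t\sqrt{P_t/Q_t}\le\big(\E_tP_t\cdot\E_tQ_t^{-1}\big)^{1/2}\le\exp\Big(-\frac{\lambda r_t}4+c_1\lambda^2\sigma_*^2+\frac{\lambda\Gamma}{2n}\Big).
\end{equation}
Each $r_t$ is determined by the past. Iterating \eqref{eq:step} and using \eqref{eq:pot} and $\lambda\Gamma\le1$, we get
\[
\E\exp\Big(\frac\lambda4\sum_tr_t\Big)\le|\cY|^{1/2}\,\E\prod_te^{\lambda r_t/4}\sqrt{P_t/Q_t}\le2|\cY|^{1/2}e^{c_1n\lambda^2\sigma_*^2}.
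\]
With the chosen $\lambda$, Markov's inequality yields
\[
\P\Big(\sum_tr_t\ge\frac{n\epsilon}4\Big)\le2(3n)^{d/2}\exp\Big(-\frac{n\epsilon^2}{1024c_1\sigma_*^2}\Big).
\]

Write $F_t'=v-\psi_t+\varepsilon_t$, where $\psi_t\in[0,\Gamma]$ is the suboptimality of the second point queried in round $t$ and $\varepsilon_t$ is its value noise. Since $e^x\le1+2x$ on $[0,1]$, we have $\E_te^{\psi_t/\Gamma}\le e^{2r_t/\Gamma}$. Using \eqref{eq:small} and the sub-Gaussian assumption,
\[
\P\Big(\sum_t(\psi_t-2r_t)\ge\frac{n\epsilon}4\Big)\le e^{-n\epsilon/(4\Gamma)}\le e^{-n\epsilon^2/(4\sigma^2)},\qquad
\P\Big(\Big|\sum_t\varepsilon_t\Big|\ge\frac{n\epsilon}4\Big)\le2e^{-n\epsilon^2/(32\sigma^2)}.
\]
Outside these three events, $0\le\sum_t\psi_t<3n\epsilon/4$ and $|\hat v-v|<\epsilon$. Since $\sigma\le\sigma_*$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
\emph{Upper bound.} Run Algorithm~\ref{alg:halve} with Algorithm~\ref{alg:mix} as the inner routine. In a phase with $a$ systems, take $n=\lfloor T/(2ma)\rfloor\ge T/(4ma)$ and $\epsilon=\sqrt{a/(16h)}\le\epsilon_0$. Each system $i$ in Lemma~\ref{lem:halve} has $\Delta_i\ge2\epsilon$. So $\hat v_i\ge\hat v_1$ forces one of the two estimates to err by at least $\epsilon$. Since $n\epsilon^2\ge T/(64mh)$, Proposition~\ref{prop:mix} and Lemma~\ref{lem:halve} give the bound after summing over the phases.

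\emph{Lower bound.} Let an algorithm have worst-case PFS at most $\delta<1/4$. If $\Gamma D\le\sigma$, then $\sigma_*=\sigma$, and the instances of Proposition~\ref{prop:lower}(i) suffice. So suppose that $\Gamma D>\sigma$. Then $\Gamma^2D^2=k^3\sigma^2$, and $\Delta_i=\sqrt{i/h}\le\epsilon_0\le\Gamma D/8$.

Let $q=\lceil k\rceil+1$, so that $q\le\min\{d,3k\}$ and $q(q-1)\ge k^2$. Give every system the simplex
\[
\cX=\Big\{x\in\mathbb R^q:\ x\ge0,\ \sum_jx_j=D/\sqrt2\Big\},
\]
which has diameter $D$. The oracle adds $\cN(0,\sigma^2)$ noise to the value and independent $\cN(0,\Gamma^2I/(25q))$ noise to a supergradient. In the base instance, $f_1=0$, $f_i=-\Delta_i$, and all supergradients are zero. For $i\ge2$ and $j\ne l$, alternative $(i,j,l)$ replaces $f_i$ by
\[
-\Delta_i+\frac{4\sqrt2\,\Delta_i}D\min\{x_j,x_l\}.
\]
This concave function has maximum $\Delta_i$, so $H_2\le h$ as in the proof of Proposition~\ref{prop:lower}. Its supergradient is a multiple of $e_j$ or $e_l$, of norm $4\sqrt2\Delta_i/D\le\Gamma/\sqrt2$. The gradient noise has $L^4$ norm at most $3^{1/4}\Gamma/5$. These two bounds sum to less than $\Gamma$, so Assumption~\ref{as:mean} holds.

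The divergence of one query $(i,x)$ between the base instance and this alternative is
\[
\frac{16\Delta_i^2\min\{x_j,x_l\}^2}{D^2\sigma^2}+\frac{400\,q\Delta_i^2}{\Gamma^2D^2}.
\]
We have $\sum_{j\ne l}\min\{x_j,x_l\}^2\le\sum_{j\ne l}x_jx_l\le D^2/2$. So for every $x$, the average of this divergence over ordered pairs $(j,l)$ is at most
\[
\frac{8\Delta_i^2}{q(q-1)\sigma^2}+\frac{400\,q\Delta_i^2}{k^3\sigma^2}\le\frac{1208\,\Delta_i^2}{\sigma_*^2}.
\]
Inequality \eqref{eq:BH} holds for each alternative. Averaging it over $(j,l)$ and using the chain rule gives $\E_0N_i\ge\sigma_*^2\log(1/(4\delta))/(1208\Delta_i^2)$. By \eqref{eq:sum}, $T\ge mh\sigma_*^2\log(1/(4\delta))/2416$, which is the stated lower bound.
\end{proof}

\end{document}
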